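\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathfrak{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\sH}{\mathsf{H}}

\title{Pseudocodewords of Non-binary Linear Codes as Set Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Flanagan, Skachek, Byrne and Greferath
that, for a linear code over a finite ring with a connected Tanner graph,
linear-programming (LP) pseudocodewords and graph-cover pseudocodewords have
the same matrix representations (the zero matrix corresponding to the empty
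cover). Each check vertex of a cover is identified with the set of its
neighbors. Both definitions then say that certain labelled sets can be
partitioned into local codewords, so the two directions of the theorem follow
from one argument.
\end{abstract}

\section{Introduction}

Codes over non-binary alphabets are a natural match for higher-order
modulation, since one code symbol can select one signal point. When such a code
is defined by sparse parity checks, it may be decoded by message passing or by
linear programming. In either case, decoding errors are studied by means of
\emph{pseudocodewords}.

Pseudocodewords for message passing go back to~\cite{Wiberg}. For binary codes,
those of the LP decoder were studied in~\cite{FWK}, and those arising from
finite covers of the Tanner graph in~\cite{VK,KLVW}; the two kinds were related
in~\cite{FWK,VK}. For codes over finite rings, their equivalence was proved by
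Flanagan, Skachek, Byrne and Greferath~\cite[Theorem~7.1]{FSBG}; see
also~\cite{FSBG-journal}. Versions for general factor graphs appear
in~\cite{Flanagan,RT,Vontobel}. The shortest earlier proofs known to us create
copies of the variable vertices and of the check vertices, join them by
matchings or permutations, and verify the result. A second argument gives the
converse.

In this note, we reprove the theorem of~\cite{FSBG} under its original
assumptions, a finite ring and a connected Tanner graph. We create only the
variable vertices. A check vertex is a \emph{subset} of these, and adjacency is
membership. The covering condition then becomes the definition of a partition,
and the LP constraints say exactly that a suitable partition exists.
Sections~\ref{sec:settings} and~\ref{sec:lp} recall the definitions, and
Section~\ref{sec:equiv} contains the proof, which uses no outside result. We
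close with a comparison to earlier proofs and an example.

\section{General Settings}\label{sec:settings}

Fix a finite ring $\R$ and an $m\times n$ parity-check matrix $\cH$ over $\R$,
with columns indexed by $\cI=\{1,\dots,n\}$ and rows by $\cJ=\{1,\dots,m\}$,
where $m,n\ge1$. Write $\cI_j$ for the support of row $j$. The Tanner graph
$\cG$ joins the variable vertex $u_i$ to the check vertex $v_j$ whenever
$i\in\cI_j$. As in~\cite{FSBG}, $\cG$ is assumed connected. In particular, no
$\cI_j$ is empty.

A \emph{label} is a pair $(i,\alpha)\in\cI\times\R$. A \emph{local codeword} of
check $j$ is a tuple $b=(b_i)_{i\in\cI_j}$ over $\R$ with
$\sum_{i\in\cI_j}\cH_{j,i}\,b_i=0$. We identify it with the set of labels
$\{(i,b_i): i\in\cI_j\}$, and we write $\cB_j$ for the set of all local
codewords of check $j$.

\begin{definition}[\cite{VK,KLVW}]
A \emph{finite cover} of $\cG$ is a finite graph with a homomorphism $\Pi$ to
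$\cG$ that maps the neighborhood of each vertex $x$ bijectively onto the
neighborhood of $\Pi(x)$. We call $x$ a \emph{copy} of $\Pi(x)$. In an
\emph{$M$-cover}, each vertex of $\cG$ has $M$ copies.
\end{definition}

The edges of a cover pair off the copies of any two adjacent vertices of $\cG$.
Since $\cG$ is connected, every finite cover is therefore an $M$-cover for some
$M$. We allow the empty cover, $M=0$. Its only role is to represent the zero
matrix, which satisfies the LP constraints below. A reader who requires
$M\ge1$, as in~\cite{FSBG}, should exclude that one matrix.

\begin{definition}[\cite{FSBG}]
A \emph{graph-cover pseudocodeword} is a finite cover of $\cG$ with a value in
$\R$ assigned to each variable vertex, such that the values adjacent to each
copy of $v_j$ satisfy parity check $j$. A copy of $u_i$ with value $\alpha$ is
said to have label $(i,\alpha)$. The \emph{matrix representation} of the
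pseudocodeword has as its $(i,\alpha)$ entry the number of vertices with that
label.
\end{definition}

\section{Linear-Programming Pseudocodewords}\label{sec:lp}

\begin{definition}[\cite{FSBG}]
An \emph{LP pseudocodeword} with matrix representation
$\sH=(h_i(\alpha))_{i\in\cI,\,\alpha\in\R}$ consists of nonnegative integers
$h_i(\alpha)$ and $z_{j,b}$ ($j\in\cJ$, $b\in\cB_j$) such that
\begin{equation}\label{eq:lp}
h_i(\alpha)=\sum_{b\in\cB_j,\; b_i=\alpha} z_{j,b}
\qquad\text{for all } j\in\cJ,\ i\in\cI_j,\ \alpha\in\R .
\end{equation}
\end{definition}

In~\cite{FSBG}, the local codeword $b$ is recorded as the family of sets
$S_\alpha=\{i\in\cI_j: b_i=\alpha\}$, $\alpha\ne0$, which determines it. The
two conditions imposed there are the cases $\alpha\ne0$ and $\alpha=0$
of~\eqref{eq:lp}.

Regard $\sH$ as a multiset that contains the label $(i,\alpha)$ exactly
$h_i(\alpha)$ times, and let $\sH|_j$ be its part with $i\in\cI_j$.
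Then~\eqref{eq:lp} is the entrywise form of the multiset identities
\begin{equation}\label{eq:sum}
\sH|_j=\sum_{b\in\cB_j} z_{j,b}\; b \qquad\text{for all } j\in\cJ .
\end{equation}

\section{Equivalence of the Two Kinds of Pseudocodeword}\label{sec:equiv}

We can now state and prove the equivalence.

\begin{theorem}[{\cite[Theorem~7.1]{FSBG}}]\label{thm:main}
Let $\cH$ be a parity-check matrix over a finite ring whose Tanner graph is
connected. A nonnegative integer matrix $\sH$ represents an LP pseudocodeword
if and only if it represents a graph-cover pseudocodeword. (The cover is empty
exactly when $\sH=0$.)
\end{theorem}

\begin{proof}
Let $U$ be a labelled set with $h_i(\alpha)$ elements of each label
$(i,\alpha)$, and let $U_j$ consist of the elements with $i\in\cI_j$. Up to
renaming, $U$ is the set of variable vertices of any graph-cover pseudocodeword
with matrix $\sH$. To specify such a pseudocodeword is thus to list, for each
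$j$, the neighborhoods of the copies of $v_j$, which are subsets of $U_j$. The
definitions require precisely that
\begin{itemize}
\item each element of $U_j$ lies in exactly one of these subsets (this is
bijectivity at the variable vertices);
\item the labels in each subset, counted with multiplicity, form a member of
$\cB_j$ (this is bijectivity and the parity check at the check vertices).
\end{itemize}
Hence $\sH$ represents a graph-cover pseudocodeword if and only if \emph{every
$U_j$ can be partitioned into local codewords of check $j$}.

Now a finite labelled set can be partitioned into blocks with prescribed label
multisets if and only if these multisets add up to its own: labels add under
disjoint union, and given such a sum we can remove its summands from the set
one at a time. The label multiset of $U_j$ is $\sH|_j$. So the partitions exist
if and only if every $\sH|_j$ is a sum of members of $\cB_j$, which
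is~\eqref{eq:sum}.
\end{proof}

The proof involves no rescaling, and it retains the auxiliary variables as well
as the matrix: $z_{j,b}$ is the number of blocks of $U_j$ with label set $b$.

\section{Comparison with Earlier Proofs}

The closest earlier arguments are those of~\cite[Theorem~7.1]{FSBG}
and~\cite[Theorem~6.1]{Flanagan}. They first create $h_i(\alpha)$ copies of
$u_i$ with value $\alpha$ and, separately, $z_{j,b}$ copies of $v_j$ marked
with $b$. The two collections must then be joined. Written out in full, this
takes the following steps.
\begin{enumerate}
\item For each triple $(j,i,\alpha)$, select one class of vertices from each
collection, show that the two classes have equal size, and match them.
\item Verify that the union of these matchings is a cover.
\item Verify that all parity checks hold in it.
\item For the converse, start again from a cover and derive~\eqref{eq:lp}.
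\end{enumerate}
Another route numbers the copies of each vertex and describes a cover by one
permutation per edge of $\cG$ (see~\cite[Lemma~3.1]{KLVW}), after which
suitable permutations must be found. This route is taken in~\cite{VK}. A
related construction for constraint satisfaction problems appears in~\cite{BB}.

In Section~\ref{sec:equiv} there is only one collection of vertices, so there
is nothing to join and no numbering is needed. Step~1 reduces to splitting one
set per check. The properties in Steps~2 and~3 are the very conditions that
define the partition. Step~4 disappears because the argument is reversible.

The theorem was elementary to begin with, and the saving lies in these steps
alone. The labelled copies and the meaning of $z_{j,b}$ are taken
from~\cite{FWK,FSBG}, and the covers obtained are the same as in~\cite{FSBG}.
Viewing a bipartite graph as a set system is standard, and the multiset reading
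of LP solutions is familiar in constraint satisfaction~\cite{TZ}. What we add
is the observation that, together, these two viewpoints turn both definitions
into the same statement.

\section{A Ternary Example}

Over $\R=\mathbb{Z}_3$, take
\[
\cH=\begin{pmatrix}1&1\\1&2\end{pmatrix},\qquad
\sH=\begin{pmatrix}0&1&1\\0&1&1\end{pmatrix},
\]
where the columns of $\sH$ are indexed by $\alpha=0,1,2$. Here $U=U_1=U_2$ has
four elements, which we name by their labels. The two checks partition it as
\begin{align*}
U_1&=\{(1,1),(2,2)\}\;\sqcup\;\{(1,2),(2,1)\},\\
U_2&=\{(1,1),(2,1)\}\;\sqcup\;\{(1,2),(2,2)\}.
\end{align*}
Read as sums of multisets, these two lines are the LP
constraints~\eqref{eq:sum}. Read as lists of neighborhoods, they describe an
$8$-cycle that covers the $4$-cycle $\cG$ twice, with every check satisfied.
Thus $\sH$ represents a pseudocodeword of both kinds, although the code itself
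contains only the zero word.

\end{document}
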